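\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\myref}[1]{\textbf{\nameref{#1}}}

\begin{document}

\title{A Short Proof of the Runtime Bound for Simulating Structural Plasticity in Balanced Octrees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Simulations of structural plasticity let neurons search for synaptic partners again and again.
Rinke et al.\ (JPDC 2018) perform each search by repeated Barnes--Hut traversals of an octree.
For $n$ neurons in a balanced octree, Czappa et al.\ (JPDC 2023) lowered the runtime bound of this algorithm from $O(n \log^2 n)$ to $O(n \log n)$ with a geometric estimate of every traversal after the first.
This note shows that no such estimate is needed: the standard count for a single traversal already covers all traversals of a search together.
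The resulting proof is self-contained and holds for every fixed acceptance parameter $\theta > 0$, assuming a simulation box of fixed shape and an octree of height $O(\log n)$.
\end{abstract}

\maketitle

\section*{Introduction}
Rinke et al.~\cite{Rinke2018} adapted the Barnes--Hut algorithm~\cite{Barnes1986} to the Model of Structural Plasticity~\cite{Butz2013} and bounded one update of $n$ neurons by $O(n \log^2 n)$.
Czappa, Gei{\ss}, and Wolf~\cite{Czappa2023} then showed that, in a balanced octree, the same algorithm takes $O(n \log n)$ time, and $O((n/p) \log n + p)$ time on $p$ MPI ranks.
Their proof, the only one we know of, has two ingredients.
It takes the logarithmic cost of a neuron's first traversal as known, and it shows that each later traversal has constant cost by estimating how far the centroid of a descendant can be from that of an accepted node.

In this note, we prove both bounds without the second ingredient, for any fixed $\theta > 0$, a box of fixed shape, and an octree of height $O(\log n)$.
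The reason behind the first ingredient is that each level of the tree has only a bounded number of cells near a given point.
This idea is classical: it underlies the estimate of Barnes and Hut~\cite{Barnes1986} (see also~\cite[Section~2]{Barnes2026}) and is known as a packing argument in computational geometry~\cite{Arya2000}.
Our only addition is to apply it once to the entire search, in which no node is unpacked twice.

We fix the setting in \myref{sec:algorithm}, give the proof in \myref{sec:bound}, and then turn to \myref{sec:parallel}, where a remote access costs constant time as in~\cite{Czappa2023}.

\section*{The Adapted Algorithm}
\label{sec:algorithm}
The $n \ge 2$ neurons lie in a box with side lengths $L_1, L_2, L_3 > 0$.
We write $L = \max(L_1, L_2, L_3)$ and regard the shape of the box, i.e., the ratios $L/L_i$, as fixed.
The octree arises from halving cells along all three axes until the neurons are separated, with empty cells omitted.
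The nodes at depth $k$ therefore correspond to distinct cells of a grid with spacings $2^{-k}L_1, 2^{-k}L_2, 2^{-k}L_3$.
We denote the height of the tree by $h$ and call the tree \textit{balanced} if $h = O(\log n)$.

Leaves are actual neurons, and inner nodes are \textit{virtual} neurons.
The position of a virtual neuron, its \textit{centroid}, is a weighted average of the neurons below it and thus lies in its cell.
Given a fixed $\theta > 0$ and a searching neuron at position $q$, a virtual neuron at depth $k$ with centroid $c$ satisfies the Acceptance Criterion (AC) if
$$2^{-k} L < \theta \cdot \|c - q\|_2 .$$

In an update step, the weights and centroids are recomputed bottom-up in constant time per node, and each neuron runs Algorithm~\ref{alg:search} at most once.
This is the search analyzed in~\cite{Czappa2023}.
We call one iteration of its outer loop a \textit{pass} and the node $v$ at the beginning of the iteration its \textit{start node}.
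The choice in line~\ref{ln:choose} takes time linear in the length of the list.
It is random in the simulation, but our bounds hold for every outcome.

\begin{algorithm}
	\caption{The partner search of one neuron.}
	\label{alg:search}
	\begin{algorithmic}[1]
		\State $v \gets$ root of the octree
		\While{$v$ is virtual} \Comment{one pass}
		\State \texttt{stack} $\gets \{v\}$, \texttt{list} $\gets \emptyset$
		\While{\texttt{stack} is not empty}
		\State Pop a node $u$ from \texttt{stack} \label{ln:pop} \Comment{$u$ is \textit{unpacked}}
		\For{each child $w$ of $u$}
		\If{$w$ is a leaf or satisfies the AC}
		\State Add $w$ to \texttt{list} \label{ln:list}
		\Else
		\State Push $w$ onto \texttt{stack} \label{ln:push}
		\EndIf
		\EndFor
		\EndWhile
		\State $v \gets$ a node chosen from \texttt{list} \label{ln:choose}
		\EndWhile
		\State Propose a synapse to $v$
	\end{algorithmic}
\end{algorithm}

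Every pass unpacks at least one node, and every unpacking takes constant time and adds at most eight entries to the list.
Consequently, a search with $U$ unpackings (line~\ref{ln:pop}) takes $\Theta(U)$ time.
An implementation may also skip nodes without vacant synaptic elements, which does not affect the upper bounds below.

\section*{The Runtime Bound in One Count}
\label{sec:bound}
Fix a searching neuron at position $q$.
We count the unpackings of all its passes together, depth by depth.

First, \textit{no node is unpacked twice}.
Within a pass, this holds because the pass walks down a tree.
Moreover, the node chosen at the end of a pass went onto the list instead of the stack, so this pass unpacked nothing in its subtree, and all later passes stay inside that subtree.

Second, \textit{at each depth, all unpacked nodes but at most one fail the AC}.
Indeed, an unpacked node either failed the AC (line~\ref{ln:push}) or is a start node, and each start node lies deeper than the one before.

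Third, \textit{at each depth, only boundedly many nodes fail the AC}.
The cell of a failing node at depth $k$ contains a point, its centroid, within distance $2^{-k}L/\theta$ of $q$.
Along axis $i$, the cell therefore meets the interval of length $2 \cdot 2^{-k}L/\theta$ centered at $q_i$.
This interval meets at most $2L/(\theta L_i) + 2$ grid intervals of length $2^{-k}L_i$.
Hence, whatever the depth, the number of failing nodes is at most
$$K = \prod_{i=1}^{3} \left( \frac{2L}{\theta L_i} + 2 \right).$$

Virtual neurons occur only at the depths $0, \dots, h-1$, so the three observations give
\begin{equation}
	U \le (K+1) \cdot h . \label{eq:count}
\end{equation}
There are at most $n$ searches.
The tree is a union of $n$ root-to-leaf paths, so it has at most $n(h+1)$ nodes to recompute.
This completes the proof of the main result:
\begin{quote}
	\textit{For every fixed $\theta > 0$ and every fixed shape of the box, an update step takes $O(nh)$ time. In a balanced octree, it takes $O(n \log n)$ time.}
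\end{quote}

The bound is sharp in the range $\theta \le 1/\sqrt{3}$ considered in~\cite{Rinke2018,Czappa2023}.
As noted there, a cell that contains $q$ then fails the AC, because its diameter is at most $\sqrt{3}$ times its longest side.
So if no node is skipped, a searching neuron unpacks all of its own ancestors.
By volume, at most $8^k$ leaves have depth at most $k$.
Taking $k = \lfloor \log_8(n/2) \rfloor$, we see that at least $n/2$ neurons have more than $\log_8(n/2)$ ancestors.
If all neurons search, the total work is therefore $\Omega(n \log n)$.

We close this section with two examples that relate the result to~\cite{Czappa2023}.
Both use unit weights, and neither is needed for the proof.

The first shows that the fixed shape, which is implicit in~\cite{Czappa2023}, cannot be dropped.
Take a box of size $1 \times 2^{-h} \times 2^{-h}$ with one neuron at the center of each of its $n = 8^h$ cells of depth $h$, and let $\theta \le 1/\sqrt{3}$.
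A cell at depth $k < h$ whose extent along the first axis contains $q_1$ lies within distance $\sqrt{3} \cdot 2^{-k}$ of $q$, so it fails the AC.
The first pass unpacks all these cells, and there are $n^{2/3}/4$ of them at depth $h-1$ alone.

The second concerns the cost of a single later pass.
The constant bound of~\cite{Czappa2023} on this cost is additional information that Equation~\ref{eq:count} does not provide.
However, it depends on the quantity $1/(1 - \sqrt{3}\,\theta)$ and thus requires $\theta < 1/\sqrt{3}$.
At the endpoint $\theta = 1/\sqrt{3}$, no constant bound exists.
To see this, take the box $[-1,1]^3$ and set $e = (1,1,1)$ and $\delta = 2^{-k-1}$ for some $k \ge 2$.
Place the searching neuron at $-\delta e$, two neurons at $\frac{1}{2}\delta e$ and $\frac{3}{2}\delta e$, and $8^k$ neurons at the cell centers of a regular grid in $[1 - \delta/2, 1]^3$.
The tree has height $2k+3$ and is balanced.
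The cell $[0,1]^3$ has centroid $te$ with $t > 1 - \delta/4 - 2 \cdot 8^{-k} > 1 - \delta$, so it satisfies the AC and can be chosen in the first pass.
Its descendants $[0,2^{-j}]^3$ with $1 \le j \le k$ all have centroid $\delta e$ and fail the AC, so the second pass unpacks at least $k = \Omega(\log n)$ nodes.
Equation~\ref{eq:count} covers this case as well, since it does not matter in which pass a node is unpacked.

\section*{The Parallel Case}
\label{sec:parallel}
We use the cost model of~\cite{Czappa2023}.
Each of $p$ MPI ranks owns a subtree with $n/p$ neurons.
Exchanging the roots of these subtrees and recomputing the shared top of the tree takes $\Theta(p)$ time, and fetching the children of a remote node takes constant time.

A rank recomputes at most $(n/p)(h+1)$ nodes of its own subtree and runs at most $n/p$ searches.
Equation~\ref{eq:count} applies to each search regardless of where the nodes are stored, and each unpacking causes at most one fetch.
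For fixed $\theta > 0$ and a fixed shape of the box, an update step thus takes $O((n/p) \cdot h + p)$ time, which in a balanced octree is
$$O\left( \frac{n}{p} \log n + p \right).$$

Under the conditions of the lower bound above ($\theta \le 1/\sqrt{3}$, all neurons search, and no node is skipped), some rank performs at least a $1/p$ share of the $\Omega(n \log n)$ unpackings.
The runtime in a balanced octree is then $\Theta((n/p) \log n + p)$, as stated in~\cite{Czappa2023}.
That paper goes on to drop the term $p$ for practical purposes on the basis of measurements.
Asymptotically, the term is absorbed whenever $p^2 = O(n \log n)$.

\section*{Conclusion}
Over all its passes, a partner search unpacks no node twice, and on each level it unpacks at most one start node and a bounded number of nodes near the searching neuron.
For a balanced octree in a box of fixed shape, this yields the sequential and parallel bounds of Czappa et al.\ for every fixed $\theta > 0$.
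The proof neither compares the centroids of different nodes nor treats the first pass separately.
We have not optimized the constant $K$, and since the algorithm is unchanged, so are its measured runtimes.

\end{document}
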